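\documentclass[12pt]{article}
\usepackage[a4paper, total={6in, 9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref,times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}

\title{Norms and Oscillations of Deep Gaussian Processes are Governed by a Random Walk and its Running Maximum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We describe the typical sample path of a deep Gaussian process as the depth $\ell$ grows, for every fixed width and for smooth isotropic kernels such as the Gaussian kernel. At a single input, the logarithm of the derivative is a random walk $S_\ell$. Below a critical variance, the Sobolev seminorms of the path follow this walk and are asymptotically log-normal. At and above the critical variance, the running maximum $M_\ell$ enters as well. On a logarithmic scale, the amplitude is $S_\ell-M_\ell$, the $L^q$ norm of the derivative is $S_\ell+\theta_qM_\ell$, and the number of oscillations is $(1+\theta_1)M_\ell$. The constants $\theta_q$ are positive and strictly increasing in $q$. Consequently, a critically tuned process has non-Gaussian limit laws, and with probability greater than one half it collapses and blows up at the same time. Above the critical variance, the almost sure growth rate lies strictly between the pointwise rate and the rate predicted by expectations.
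\end{abstract}

\section{Introduction}

A deep Gaussian process (DGP) is a composition $f_\ell=g_\ell\circ\dots\circ g_1$ of independent Gaussian processes \cite{DL13}. Suitably constructed DGP priors attain nearly minimax rates for compositional regression problems \cite{FS23,CR24}, including problems on which all Gaussian priors are suboptimal \cite{GRS22}. The plain composition, on the other hand, is known to degenerate with depth. This was observed in \cite{DUV14}, and a sufficient condition for collapse to a constant was proved in \cite{DUN18}. Kozdoba and Mannor \cite{KM26} recently found the sharp bandwidth threshold for this collapse, together with a non-Gaussian limit on the other side of it.

Our starting point is the work of Chernobrovkina and Gr\"unew\"alder \cite{CG25}. They study scalar DGPs with polynomial kernels by writing them as products of Gaussian variables. For the kernel $\sigma^2xy$, every norm of the path is approximately log-normal. It vanishes or explodes according to whether $\sigma$ is below or above $e^{(\gamma+\log2)/2}$, where $\gamma$ is Euler's constant. They ask how to extend this analysis to kernels with an infinite dimensional reproducing kernel Hilbert space (RKHS).

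For such kernels the derivative at one input is still a product of independent factors. A norm, however, depends on all inputs at once, and it can be dominated by an exponentially small set of them. Results about finitely many inputs, or about the Jacobian at one input \cite{DUV14,HN20}, therefore do not determine it. Global quantities have been studied for random neural networks under the name of expressivity. That literature treats the length of an image curve at infinite width \cite{POO16} or through its moments \cite{RAG17,HJR22}. We will see that, for a DGP of finite width, expectations are wrong about the typical path by an exponential factor.

Our main result is Theorem~\ref{thm}. Let $S_\ell$ be the logarithm of the length of a directional derivative of $f_\ell$ at the origin. It is a random walk, and we write $\lambda$ for its drift and $M_\ell$ for its running maximum. Let $R_\ell$ be the amplitude of $f_\ell$ on the unit ball and $N_\ell$ its number of oscillations. If $\lambda<0$, then the picture of \cite{CG25} persists. If $\lambda\ge0$, then there are constants $\theta_q\in(0,\infty)$, $0<q\le\infty$, such that
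\begin{align}
\log R_\ell&=S_\ell-M_\ell+o_P(M_\ell),\label{eq:R}\\
\log\|Df_\ell\|_q&=S_\ell+\theta_qM_\ell+o_P(M_\ell),\label{eq:norm}\\
\log N_\ell&=(1+\theta_1)M_\ell+o_P(M_\ell).\label{eq:N}
\end{align}

This has three consequences. First, tuning to the threshold $\lambda=0$ does not balance the two pathologies. The amplitude tends to zero, the logarithm of the number of oscillations grows like $\sqrt\ell$, and the norm explodes with limiting probability $(1+\theta_q)/(2+\theta_q)$. Second, for $\lambda>0$ the norms have deterministic exponential growth rates. These are strictly larger than $\lambda$ and strictly smaller than the rates obtained from expectations. Third, $\theta_q$ is strictly increasing in $q$. Almost all the variation of the path therefore occurs on a vanishing fraction of the inputs, although every layer is stationary.

Several ingredients have precedents in random dynamics. The value of $\lambda$ is classical \cite{NEW86}, and we do not claim the location of the threshold. Yu, Ott and Chen \cite{YOC90} modelled the logarithmic size of a particle cloud near the onset of chaos by a random walk with a barrier, which is the heuristic behind \eqref{eq:R}. For isotropic Brownian flows, the growth of curve length is known to lie between the pointwise rate and the mean rate, with non-strict inequalities \cite{BH86,DIM06}. Lemma~\ref{lem:wait} is a distortion estimate in the style of Pesin theory. The gap to the mean rate is the familiar strong disorder effect for directed polymers \cite{COM17}, and Appendix~\ref{app:as} adapts an argument of Furstenberg and Kifer \cite{FK83}. To our knowledge, \eqref{eq:norm}, \eqref{eq:N} and the positivity of $\theta_q$ are new. The main step is to cut the network into independent blocks whose effect on the whole path is integrable, although at the threshold their expected length is infinite.

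Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:prod} treats products of Gaussian matrices and compares a DGP on a small ball with such a product. Section~\ref{sec:main} derives the theorem, and Section~\ref{sec:disc} discusses its scope. Appendix~\ref{app:pos} proves that $\theta_q>0$. Appendix~\ref{app:further} treats oscillations and almost sure convergence.

\subsection{Preliminaries}\label{sec:prelim}

Fix a width $m\ge1$. Let $k$ be a rotation invariant covariance function on $\R^m$ with a spectral density $\varrho$ such that $\int|\omega|^{4+\eta}\varrho(\omega)\,d\omega<\infty$ for some $\eta>0$. This covers the Gaussian kernel, the rational quadratic kernels and the Mat\'ern kernels of smoothness greater than $2$. We normalize so that $-\nabla^2k(0)=I$. The layers $g_1,g_2,\ldots$ are independent copies of a field $g:\R^m\to\R^m$ whose coordinates are independent centered Gaussian processes with covariance $\sigma^2k(x-y)$. We set $f_0=\mathrm{id}$ and let $\cF_n$ be generated by the first $n$ layers.

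Write $B(y,r)$ for a closed ball and $B=B(0,1)$. For a probability measure $\mu$ on pairs $(x,v)$ of a point and a unit vector, put
\[
\|Df\|_{q,\mu}=\Bigl(\int|Df(x)v|^q\,d\mu(x,v)\Bigr)^{1/q}.
\]
Let $\cP_R$ be the set of such measures under which $|x|\le R$. When $x$ is uniform on $B$ and $v$ is uniform and independent of $x$, we write $\|Df\|_q$. This is equivalent to the $L^q(B)$ norm of the operator norm $\|Df\|$. We set $\|Df\|_\infty=\sup_B\|Df\|$, the Lipschitz constant.

The \emph{amplitude} is $R_\ell=\sup_{x\in B}|f_\ell(x)-f_\ell(0)|$. To define the \emph{number of oscillations} $N_\ell$, restrict $f_\ell$ to a chord of $B$, count the critical points of its $m$ coordinates, and average over chords with respect to the motion invariant probability measure. For $m=1$ this is the number of critical points in $[-1,1]$. The average length of the image of a chord is a constant multiple of $\|Df_\ell\|_1$.

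We use four standard facts about a layer \cite{AW09,BOG98}.
\begin{itemize}
\item[(G1)] The paths of $g$ are $C^2$. The norm $\|g\|_{C^2(B(y,R))}$ has moments of all orders, and its mean is at most $C\sqrt{\log(2+R)}$.
\item[(G2)] $\Pr(\|g\|_{C^1(B(y,R))}\le\epsilon)>0$ for all $R,\epsilon>0$.
\item[(G3)] $Dg(y)$ has independent $N(0,\sigma^2)$ entries and is independent of $D^2g(y)$.
\item[(G4)] For $y\ne y'$ and non-zero $v,v'$, the Gaussian vector $(Dg(y)v,Dg(y')v')$ is non-degenerate.
\end{itemize}
The last fact holds because $a\,v\cdot\omega+b\,v'\cdot\omega\,e^{i\omega\cdot(y'-y)}$ vanishes only on a Lebesgue null set of $\omega$, unless $a=b=0$.

After a finite stopping time $T$, the remaining layers form an independent copy of the network. By stationarity and isotropy, any $\cF_T$-measurable point and direction can serve as its origin and reference direction. We use this without further comment. Constants $c,C>0$ may depend on $k,m,q,\sigma$. They can be chosen uniformly for $\sigma$ in a compact subset of $[\sigma_c,\infty)$, with $\sigma_c$ as defined next.

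\section{Products of Gaussian Matrices}\label{sec:prod}

Fix a point $y$ and a unit vector $v$. Unless stated otherwise, $y=0$ and $v=e_1$. Put
\[
y_n=f_n(y),\quad A_i=Dg_i(y_{i-1}),\quad A_{n,i}=A_n\cdots A_{i+1},\quad S_n=\log|A_{n,0}v|.
\]
By (G3), the increments $\xi_i=S_i-S_{i-1}$ are independent copies of $\xi=\log(\sigma\chi_m)$, where $\chi_m$ is the length of a standard Gaussian vector in $\R^m$. With $\psi$ the digamma function,
\[
\lambda=E\xi=\log\frac{\sigma}{\sigma_c},\qquad \sigma_c=\frac{e^{-\psi(m/2)/2}}{\sqrt2},\qquad s^2=\Var\xi=\frac{\psi'(m/2)}4 .
\]
For $q<\infty$, Fubini's theorem gives
\begin{equation}\label{eq:annealed}
E\|Df_\ell\|_{q,\mu}^q=e^{\ell\Lambda(q)},\qquad \Lambda(q)=q\log(\sqrt2\sigma)+\log\frac{\Gamma((m+q)/2)}{\Gamma(m/2)}.
\end{equation}

Let $M_\ell=\max_{0\le n\le\ell}S_n$ and $a_\ell=EM_\ell$. If $\lambda>0$ then $a_\ell\sim\lambda\ell$, and if $\lambda=0$ then $a_\ell\sim s\sqrt{2\ell/\pi}$. In both cases $M_\ell\to\infty$ almost surely, and $M_\ell/a_\ell$ is uniformly integrable and has a strictly positive limit in law. Hence $o_P(M_\ell)$ and $o_P(a_\ell)$ have the same meaning.

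The walk controls the operator norm of the product uniformly in time.

\begin{lemma}\label{lem:align}
The variable $\Theta_i=\sup_{n\ge i}\|A_{n,i}\|e^{-(S_n-S_i)}\ge1$ is independent of $\cF_i$, and $E\Theta_i^{1/2}\le C$.
\end{lemma}

\begin{proof}
By rotation invariance it suffices to treat $i=0$. For $m=1$ we have $\Theta_0=1$. Otherwise take a unit vector $w\perp v$ and write $A_{n,0}w=\alpha_nA_{n,0}v+z_n$ with $z_n\perp A_{n,0}v$. Let $\zeta_n=|z_n|e^{-S_n}$. A Gaussian matrix maps orthogonal vectors to independent vectors, so
\begin{equation}\label{eq:bartlett}
\zeta_n=\zeta_{n-1}\frac{\chi_{m-1}}{\chi_m},\qquad \alpha_n-\alpha_{n-1}=\zeta_{n-1}\frac{Z}{\chi_m}.
\end{equation}
Here $Z\sim N(0,1)$, $\chi_{m-1}$ and $\chi_m$ are independent of each other and of $\cF_{n-1}$. The moments of the $\chi$ distribution give $E(\chi_{m-1}/\chi_m)=1$. By the strict form of Jensen's inequality, $E\zeta_n^{1/2}$ decays geometrically. Therefore
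\[
\sup_n|A_{n,0}w|e^{-S_n}\le1+\sum_{n\ge1}\bigl(|\alpha_n-\alpha_{n-1}|+\zeta_n\bigr)
\]
has a finite moment of order $1/2$. Now sum over an orthonormal basis containing $v$.
\end{proof}

\subsection{Approximation of a DGP on a Small Ball}

A DGP follows the product until the image of a ball may have become large. The important point is that the error bound depends neither on the radius nor on the number of layers that this takes.

\begin{lemma}\label{lem:wait}
Let $\lambda\ge0$ and $0<\epsilon\le1$. For a closed ball $\Omega$ of radius $r$, put
\[
\rho_n=r\sup_\Omega\|Df_n\|,\qquad U=\min\{n\ge0:\rho_n\ge\epsilon\}.
\]
Then $U<\infty$ almost surely. For each $y\in\Omega$ and each unit vector $v$ there is a variable $V\ge0$ with $EV\le C\epsilon^{1/4}$ such that, on $\Omega$ and for all $n\le U$,
\begin{equation}\label{eq:wait}
\|Df_n\|\le\Theta_0e^Ve^{S_n},\qquad r\|D^2f_n\|\le\Theta_0e^{2V}(e^V-1)e^{S_n},\qquad\rho_n\le\max(r,e^V).
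\end{equation}
\end{lemma}

\begin{proof}
The time $U$ is finite because $\rho_n\ge re^{S_n}$. Define
\[
K_i=\|g_i\|_{C^2(B(y_{i-1},2))},\quad G_i=2K_i\Theta_i\max(1,e^{-\xi_i}),\quad V_n=\sum_{i\le n}\log(1+G_i\rho_{i-1}),
\]
and let $V=V_U$. Fix $x\in\Omega$ and let $J_{n,j}$ be the derivative of $g_n\circ\dots\circ g_{j+1}$ at $f_j(x)$. Telescoping gives
\[
J_{n,j}=A_{n,j}+\sum_{j<i\le n}A_{n,i}\bigl(Dg_i(f_{i-1}(x))-A_i\bigr)J_{i-1,j}.
\]
For $i\le U$ we have $|f_{i-1}(x)-y_{i-1}|\le2\rho_{i-1}\le2$. Thus, for $n\le U$, the numbers $w_n=\|J_{n,j}\|e^{S_j-S_n}$ satisfy $w_n\le\Theta_j+\sum_{j<i\le n}G_i\rho_{i-1}w_{i-1}$. The discrete Gronwall inequality yields $w_n\le\Theta_je^{V_n}$. The case $j=0$ is the first bound.

By the chain rule, $D^2f_n=\sum_{i\le n}J_{n,i}D^2g_i(J_{i-1,0}\,\cdot\,,J_{i-1,0}\,\cdot\,)$. Hence
\[
r\|D^2f_n\|\le\Theta_0e^{2V_n}e^{S_n}\sum_{i\le n}G_i\rho_{i-1}\le\Theta_0e^{2V_n}(e^{V_n}-1)e^{S_n}.
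\]
The third bound follows from $\rho_U\le K_U\rho_{U-1}\le e^V$ when $U\ge1$.

It remains to bound $EV$. Lemma~\ref{lem:align}, (G1) and $Ee^{-\xi/2}<\infty$ give $E(G_i^{1/4}\mid\cF_{i-1})\le C$. Since $\log(1+t)\le4t^{1/4}$, we obtain $EV\le CE\sum_{n<U}\rho_n^{1/4}$.

Follow a point and direction at which the supremum defining $\rho_n$ is attained. This shows that $\rho_{n+1}\ge\rho_ne^{\xi'}$, where $\xi'$ is a copy of $\xi$ independent of $\cF_n$. As $\lambda\ge0$, we have $Ee^{\xi/4}>1$. So there is a $b\ge1$ with $E\min(e^\xi,b)^{1/4}\ge1+c$. The process $\phi_n=\min(\rho_n,b\epsilon)^{1/4}$ then satisfies
\[
E(\phi_{n+1}-\phi_n\mid\cF_n)\ge c\rho_n^{1/4}\qquad\text{on }\{n<U\}.
\]
Summing over $n$ gives $cE\sum_{n<U}\rho_n^{1/4}\le(b\epsilon)^{1/4}$.
\end{proof}

\subsection{Collapse of Large Sets}

Conversely, a large set soon becomes small, whatever the value of $\sigma$.

\begin{lemma}\label{lem:collapse}
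Let $\Omega$ be compact and $y\in\Omega$. Put $r_n=\sup_\Omega|f_n-y_n|$ and $T=\min\{n\ge0:r_n\le\epsilon\}$, and define the cost
\[
Q=\sum_{i\le T}\Bigl(1+|\xi_i|+\log^+\sup_{B(y_{i-1},r_{i-1})}\|Dg_i\|\Bigr).
\]
Then $EQ\le C_\epsilon\log(2+r_0)$ and $\sup_nE\log(2+r_n)\le C+\log(2+r_0)$.
\end{lemma}

\begin{proof}
Let $u_n=\log(2+r_n)$. By (G1), $E(u_{n+1}\mid\cF_n)\le u_n/2+C_1$, which gives the second claim. By (G2), there is a $p>0$ such that $\Pr(r_{n+1}\le\epsilon\mid\cF_n)\ge p$ whenever $u_n\le4C_1$. For $n<T$, the non-negative process $4u_n+(4C_1/p)\one\{r_n>\epsilon\}$ therefore decreases in conditional mean by at least $u_n$. Hence $E\sum_{n<T}u_n\le C_\epsilon u_0$. Finally, the $i$th term of $Q$ has conditional mean at most $Cu_{i-1}$ by (G1).
\end{proof}

\section{Limit Laws for Deep Gaussian Processes}\label{sec:main}

\subsection{DGPs below the Threshold}\label{sec:sub}

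Let $\lambda<0$, $\Omega=B(0,r)$ and $\epsilon=1$. The pathwise part of the proof of Lemma~\ref{lem:wait} does not use the sign of $\lambda$. So the first two bounds in \eqref{eq:wait} hold for $n\le U$, with $V_n$ in place of $V$.

The sum $\Sigma=\sum_{i\ge1}(1+G_i)e^{S_{i-1}}$ does not depend on $r$. It is almost surely finite, because $\log^+G_i=o(i)$ by the Borel--Cantelli lemma. On the event $3r\Theta_0\Sigma<1$, induction gives
\[
\rho_n\le3r\Theta_0e^{S_n}<1\quad\text{and}\quad V_n\le3r\Theta_0\Sigma<1\qquad\text{for all }n.
\]
The probability of this event tends to one as $r\to0$. By Lemma~\ref{lem:collapse}, the image of $B$ almost surely has radius at most $r$ at some finite time. Restarting there and letting $r\to0$ shows that $\sup_\ell\|Df_\ell\|_\infty e^{-S_\ell}<\infty$ almost surely.

Moreover, for a small enough random $r$, we have $r\|D^2f_n\|\le e^{S_n}/2$ on $B(0,r)$ for all $n$. Then $|Df_n\,e_1|\ge e^{S_n}/2$ on this ball, and $R_n\ge re^{S_n}/2$. Thus $\log R_\ell-S_\ell$ and $\log\|Df_\ell\|_q-S_\ell$ are almost surely bounded in $\ell$.

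\subsection{A Renewal Structure}\label{sec:cycles}

From here until Theorem~\ref{thm}, let $\lambda\ge0$. A \emph{cycle} consists of three phases.
\begin{enumerate}
\item Run the network up to a stopping time $\tau\ge1$, and choose an $\cF_\tau$-measurable radius $r\ge R_\tau$.
\item Continue for the time $U$ of Lemma~\ref{lem:wait}, applied to $B(y_\tau,r)$ with $\epsilon=1$.
\item Continue until the image of $B$ lies within distance $1$ of the image of $0$.
\end{enumerate}
The last two phases may be empty. We use two choices for the first phase.
\begin{itemize}
\item[] \emph{Type I:} $r=e^{-A}$ for a constant $A\ge1$, and $\tau$ is the first time at which $R_\tau\le r$.
\item[] \emph{Type II:} $\tau=L$ is a constant, and $r=\max(R_L,e^{-L})$.
\end{itemize}

Let $T$ be the time at which the cycle ends. Let $W$ be the sum of $\log\Theta_0+V$ from the second phase and the cost $Q$ of the third. The third phase starts from radius at most $\max(r,e^V)$, and $E\log(2+r)\le C$. Hence $EW\le C_0$, where $C_0$ depends on none of $A$, $L$ and $q$. For $\tau\le n\le T$, \eqref{eq:wait} and the definition of $Q$ give
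\begin{gather}
\log\sup_{f_\tau(B)}\|D(g_n\circ\dots\circ g_{\tau+1})\|\le S_n-S_\tau+W,\label{eq:cyc1}\\
S_n\le S_\tau+\log^+(1/r)+W,\qquad S_T\ge S_\tau+\log(1/r)-W.\label{eq:cyc2}
\end{gather}
The last inequality holds because $\rho_U\ge1$ at the end of the second phase. Define
\[
H=S_T,\qquad \Delta=\max_{0\le n\le T}S_n+\max_{0\le n\le T}\bigl(\log\|Df_n\|_\infty-S_n\bigr).
\]
Both are integrable, by Lemma~\ref{lem:collapse} and (G1) for the first phase and by \eqref{eq:cyc1} and \eqref{eq:cyc2} afterwards. Since $E\tau<\infty$, Wald's identity gives
\begin{equation}\label{eq:EH}
EH\ge\lambda E\tau+E\log(1/r)-C_0.
\end{equation}
We fix $A=C_0+1$. Cycles of type I then have $EH\ge1$ and $E\Delta\le C$, even when $\lambda=0$.

At time $T$, start a new cycle from the whole ball $B(y_T,1)$, which contains $f_T(B)$, and continue in this way. This produces times $0=T_0<T_1<\cdots$ and independent, identically distributed vectors $(T_j-T_{j-1},H_j,\Delta_j,W_j)$. Define $\nu=\nu(\ell)$ by $T_{\nu-1}\le\ell<T_\nu$. We have
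\[
S_{T_{\nu-1}}\le M_\ell\le\max_{j<\nu}(S_{T_j}+\Delta_{j+1}).
\]
If $EH>0$, then the law of large numbers and $\max_{i\le j}\Delta_i=o(j)$ show that
\begin{equation}\label{eq:clock}
M_\ell\sim S_{T_{\nu-1}}\sim\nu\,EH\qquad\text{almost surely.}
\end{equation}
The running maximum thus counts the cycles.

\begin{lemma}\label{lem:ui}
Let $\bar X_\ell=\log\|Df_\ell\|_\infty-S_\ell$. Then $\limsup\bar X_\ell/M_\ell\le C$ almost surely, and $\bar X_\ell/a_\ell$ is uniformly integrable.
\end{lemma}

\begin{proof}
Use cycles of type I. We have $0\le\bar X_\ell\le\sum_{j\le\nu}\Delta_j$, so the first claim follows from \eqref{eq:clock}.

By \eqref{eq:clock}, $\nu/a_\ell$ is tight. Independence of the cycle lengths gives $\Pr(\nu>in)\le\Pr(\nu>n)^i$ for all positive integers $i,n$. Hence $\nu/a_\ell$ is uniformly integrable. For any $b>0$,
\[
\bar X_\ell\le b\nu+\sum_{j\le\nu}\Delta_j\one\{\Delta_j>b\}.
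\]
By Wald's identity, the last sum has mean at most $Ca_\ell E(\Delta\one\{\Delta>b\})$. Letting $b$ be large proves the second claim.
\end{proof}

\subsection{Approximation of the Amplitude}\label{sec:amp}

At time $T_{\nu-1}$ the image of $B$ has radius at most one. Using cycles of type I and \eqref{eq:clock}, we get
\begin{equation}\label{eq:Rup}
\log R_\ell\le S_\ell-S_{T_{\nu-1}}+\Delta_\nu=S_\ell-M_\ell+o(M_\ell)\qquad\text{almost surely.}
\end{equation}

For the lower bound, fix $\delta>0$ and an integer $J$. Apply Lemma~\ref{lem:wait} with $\epsilon=1/\ell$ to the balls around $0$ with radii $r=e^{-j\delta a_\ell}$, $1\le j\le J$. Each of the variables $V$ tends to zero in probability. So, with probability tending to one, all these balls satisfy
\[
\rho_n\le\ell re^{S_n}\quad\text{and}\quad r\|D^2f_n\|\le e^{S_n}\qquad\text{for }n\le U.
\]
Take the least $j$ with $j\delta a_\ell\ge M_\ell+\delta a_\ell$. It is at most $J$ with probability close to one if $J$ is large. For this ball and large $\ell$, the first inequality forces $U>\ell$. Taylor's formula then gives $R_\ell\ge re^{S_\ell}/2$, and so $\log R_\ell\ge S_\ell-M_\ell-2\delta a_\ell-1$. This proves \eqref{eq:R}.

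We can now evaluate \eqref{eq:EH} for cycles of type II:
\begin{equation}\label{eq:EH2}
\liminf_{L\to\infty}EH/a_L\ge1.
\end{equation}
For $\lambda>0$ this follows from $E\log^+r\le C$. For $\lambda=0$, \eqref{eq:Rup} gives $\log(1/r)\ge\min(L,M_L-S_L-o(M_L))$. The variable $M_L-S_L$ has the same law as $M_L$. So \eqref{eq:EH2} follows from Fatou's lemma and $E\log^+r\le C$.

\subsection{Approximation of the Norms}\label{sec:norms}

Put
\[
X_\ell=\log\|Df_\ell\|_q-S_\ell,\qquad b_\ell=E\log\|Df_\ell\|_q,\qquad\theta_q=\liminf_{\ell\to\infty}\frac{EX_\ell}{a_\ell}.
\]
Jensen's inequality and Lemma~\ref{lem:ui} show that $0\le\theta_q\le C$.

Let $q<\infty$. Given an initial measure $\mu$, reweight it in proportion to $|Df_n(x)v|^q$. Let $\mu_n$ be the law of the pair $(f_n(x)-f_n(0),\,Df_n(x)v/|Df_n(x)v|)$ under the reweighted measure. By the chain rule,
\begin{equation}\label{eq:cocycle}
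\|Df_{n+L}\|_{q,\mu}=\|Df_n\|_{q,\mu}\,\|D\tilde f_L\|_{q,\mu_n},
\end{equation}
where $\tilde f_L$ is a copy of $f_L$ that is independent of $\cF_n$. In particular, $b_{n+1}\ge b_n+\lambda\ge b_n$ by Jensen's inequality.

The measures $\mu_n$ can be very irregular. The next lemma says that no measure does much better than the uniform one.

\begin{lemma}\label{lem:compare}
For all $L$ and all $\mu\in\cP_1$, we have $E\log\|Df_L\|_{q,\mu}\le b_L+C$.
\end{lemma}

\begin{proof}
First let $\mu\in\cP_{1/2}$, and let $\mu^z$ be its translate by $z$. Averaging over $z\in B(0,1/2)$ gives
\begin{equation}\label{eq:translate}
\frac1{|B(0,1/2)|}\int_{B(0,1/2)}\|Df_L\|^q_{q,\mu^z}\,dz\le C\|Df_L\|_q^q.
\end{equation}
By stationarity, $E\log\|Df_L\|_{q,\mu^z}$ does not depend on $z$. The claim follows from the concavity of the logarithm.

For $\mu\in\cP_1$, let $T'$ be the first time at which $R_{T'}\le1/2$, and apply \eqref{eq:cocycle} at time $\min(T',L)$. The first factor contributes at most $C$ in mean, by Lemma~\ref{lem:collapse}. The second contributes at most $b_L+C$, by the first case and the monotonicity of $b_n$.
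\end{proof}

Now use cycles of type II, with $L$ so large that $EH>0$. Let $Y_j$ be the increment of $X$ over the first phase of cycle $j$. By \eqref{eq:cocycle} and Lemma~\ref{lem:compare},
\begin{equation}\label{eq:Y}
E(Y_j\mid\cF_{T_{j-1}})\le EX_L+C.
\end{equation}
The conditional second moments of the $Y_j$ are bounded by a constant depending on $L$. Indeed, $|\log\int e^u\,d\mu|\le\int(|u|+e^u)\,d\mu$, and we may take $u=q\log|Df_L(x)v|$. By \eqref{eq:cyc1},
\[
X_\ell\le\sum_{j<\nu}(Y_j+W_j)+\Delta_\nu .
\]
The strong law for martingale differences and \eqref{eq:clock} yield
\begin{equation}\label{eq:finiteL}
\limsup_{\ell\to\infty}\frac{X_\ell}{M_\ell}\le\frac{EX_L+C+C_0}{EH}\qquad\text{almost surely.}
\end{equation}
For $q=\infty$ the same bound holds, because each $Y_j$ is then dominated by an independent copy of $X_L$. Let $L\to\infty$ along a sequence that attains the lower limit defining $\theta_q$. By \eqref{eq:EH2},
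\begin{equation}\label{eq:upper}
\limsup_{\ell\to\infty}X_\ell/M_\ell\le\theta_q\qquad\text{almost surely.}
\end{equation}
For finite $q$, this proof also applies when $\|Df_\ell\|_q$ is replaced by $\|Df_\ell\|_{q,\mu}$ with any $\mu\in\cP_1$.

The matching lower bound follows by comparing means. Let $D_\ell=(X_\ell-\theta_qM_\ell)/a_\ell$. By \eqref{eq:upper} and Lemma~\ref{lem:ui}, $ED_\ell^+\to0$. By the definition of $\theta_q$, $\liminf ED_\ell\ge0$. Hence $E|D_\ell|\to0$, which proves \eqref{eq:norm}.

\paragraph{Dependence on $q$.}
Proposition~\ref{prop:pos} in Appendix~\ref{app:pos} shows that $\theta_q\ge c>0$. By \eqref{eq:annealed} and Jensen's inequality, the right side of \eqref{eq:Y} can also be replaced by $L(\Lambda(q)/q-\lambda)$. The argument for \eqref{eq:finiteL} then gives
\[
\theta_q\le\frac{L(\Lambda(q)/q-\lambda)+C_0}{EH}.
\]
Letting $q\to0$ and then $L\to\infty$ shows that $\theta_q\to0$ as $q\to0$.

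The constants $\theta_q$ are non-decreasing in $q$, and $q\mapsto q\theta_q$ is convex by H\"older's inequality. If $\theta_q=\theta_{q'}$ for some $q<q'<\infty$, then this convex function is linear on $(0,q']$. That contradicts $\theta_{0+}=0<\theta_q$. So $\theta_q$ is strictly increasing on $(0,\infty]$.

\paragraph{Comparison with expectations.}
Let $q<\infty$. By Lemma~\ref{lem:collapse}, there is an $R$ with $\Pr(R_n\le R)\ge1/2$ for all $n$. The variable $Z=e^{-\Lambda(q)}\|Dg\|^q_{q,\mu}$ has mean one for every $\mu$. If $\mu\in\cP_R$, then (G2) gives $\Pr(Z\le1/2)\ge c$, and so $E\log Z=-E(Z-1-\log Z)\le-c$. By \eqref{eq:cocycle},
\begin{equation}\label{eq:gap}
b_{n+1}-b_n\le\Lambda(q)/q-c\qquad\text{for all }n.
\end{equation}

Together with the appendices, these results give the main theorem.

\begin{theorem}\label{thm}
Let $f_\ell$ be a DGP of width $m\ge1$ as in Section~\ref{sec:prelim}, and let $0<q\le\infty$.
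\begin{enumerate}
\item[(a)] If $\sigma<\sigma_c$, then $\log R_\ell-S_\ell$ and $\log\|Df_\ell\|_q-S_\ell$ are almost surely bounded in $\ell$, and the sequence $N_\ell$ is tight.
\item[(b)] If $\sigma\ge\sigma_c$, then \eqref{eq:R}, \eqref{eq:norm} and \eqref{eq:N} hold with deterministic constants $\theta_q\in(0,\infty)$. These are strictly increasing in $q$ and tend to zero as $q\to0$.
\item[(c)] If $\sigma=\sigma_c$, then
\[
\frac1{s\sqrt\ell}\bigl(\log R_\ell,\ \log\|Df_\ell\|_q,\ \log N_\ell\bigr)\overset{d}{\to}\bigl(\beta-\beta^*,\ \beta+\theta_q\beta^*,\ (1+\theta_1)\beta^*\bigr),
\]
where $\beta$ and $\beta^*$ are the endpoint and the maximum of a standard Brownian motion on $[0,1]$.
\item[(d)] If $\sigma>\sigma_c$ and $q<\infty$, put $h_q=(1+\theta_q)\lambda$. Then, almost surely,
\[
\frac1\ell\log\|Df_\ell\|_q\to h_q\qquad\text{and}\qquad\frac1\ell\log N_\ell\to h_1.
\]
Moreover, $\lambda<h_q<\Lambda(q)/q$. As $\sigma\downarrow\sigma_c$, the ratio $(h_q-\lambda)/\lambda$ stays bounded away from zero and infinity.
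\end{enumerate}
\end{theorem}

\begin{proof}
The claims about $R_\ell$ and the norms in (a) and (b) were proved above. The claims about $N_\ell$ are proved in Appendix~\ref{app:osc}. Part (c) follows from (b) and Donsker's theorem. In (d), the convergence $E|D_\ell|\to0$ gives $b_\ell/\ell\to h_q$. The strict inequalities then follow from $\theta_q>0$ and \eqref{eq:gap}. The bounds $c\le\theta_q\le C$ are uniform for $\sigma\in[\sigma_c,2\sigma_c]$. Almost sure convergence is proved in Appendix~\ref{app:as}.
\end{proof}

\paragraph{Example (Gaussian kernel, $m=1$):}
Let the layers have covariance $\sigma^2e^{-(x-y)^2/2}$. Then $\sigma_c=e^{(\gamma+\log2)/2}\approx1.887$ and $s^2=\pi^2/8$, which are the constants found in \cite{CG25}. The expected total variation on $[-1,1]$ is $2(\sigma\sqrt{2/\pi})^\ell$. It grows exponentially as soon as $\sigma>\sqrt{\pi/2}\approx1.253$. Yet for all $\sigma<\sigma_c$, the actual total variation almost surely decays exponentially.

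At $\sigma=\sigma_c$ the expected total variation grows roughly like $1.506^\ell$, while $R_\ell\to0$ in probability. By the reflection principle, the joint density of $(\beta^*,\beta^*-\beta)$ depends only on the sum of its arguments. So $\beta^*/(2\beta^*-\beta)$ is uniform on $[0,1]$. It follows that, for every $t>0$,
\[
\Pr\bigl(R_\ell<1/t\ \text{ and }\ \|Df_\ell\|_q>t\bigr)\to\frac{1+\theta_q}{2+\theta_q}>\frac12 .
\]
The same formula holds at the threshold for every width and kernel in the theorem. For a scalar linear kernel, amplitude and norm are proportional, so this behavior cannot occur.

\section{Discussion}\label{sec:disc}

The product of Gaussians that drives the polynomial case also drives DGPs with smooth stationary kernels. It does not matter that the paths lie outside the RKHS, since we only use local $C^2$ bounds. The new effect is folding. Each time the walk gains a fixed amount on its previous record, the image is stretched to the length scale of the kernel and folded. Later contraction reduces the amplitude, but to leading order it does not undo the folds.

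Folding makes the prior spatially inhomogeneous. For $\sigma\ge\sigma_c$ and $\epsilon>0$, consider the inputs $x\in B$ with $\|Df_\ell(x)\|\ge\epsilon\|Df_\ell\|_1$. They carry at least a fraction $1-\epsilon$ of $\int_B\|Df_\ell\|$. By Markov's inequality and \eqref{eq:norm}, their volume is at most
\[
\exp\bigl(-\tfrac12(\theta_1-\theta_{1/2})M_\ell+o_P(M_\ell)\bigr).
\]
This is an effect of finite width. The interval $(\lambda,\Lambda(q)/q)$ that contains $h_q$ has length asymptotic to $q/(4m)$, so all the rates merge in the infinite width limit studied in \cite{POO16}.

Several questions remain open. We have no closed form for $\theta_q$, and we have not shown that it is continuous at $\sigma_c$. We have also taken the input dimension equal to the width. For a single input segment, the upper bound \eqref{eq:upper} and the lower bound of Proposition~\ref{prop:pos} both apply, but for $m\ge2$ we do not know whether the exponent is the same. Finally, layers with a linear mean function need not satisfy Lemma~\ref{lem:collapse}, and the gap to the mean rate might close for them.

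\appendix

\section{Positivity of the Exponents}\label{app:pos}

\begin{proposition}\label{prop:pos}
Let $\lambda\ge0$ and $q<\infty$. Let $\gamma_0:[0,1]\to\R^m$ be a segment of length $m^{-1/2}$ traversed at constant speed, and let $\gamma_n=f_n\circ\gamma_0$. Then
\[
\liminf_{\ell\to\infty}\frac1{a_\ell}\Bigl(E\log\int_0^1|\gamma_\ell'|^q\,dt-q\lambda\ell\Bigr)\ge c>0.
\]
\end{proposition}

The ball $B$ contains a cube made of translates of such a segment. So stationarity and Jensen's inequality give $\theta_q\ge c/q$.

\begin{proof}
We follow a nested random sequence of subintervals of $[0,1]$, chosen with a slight preference for strong stretching. Call a $C^2$ curve $\gamma:[0,1]\to\R^m$ \emph{regular of size $r$} if
\[
0<r=\sup|\gamma'|\le1\qquad\text{and}\qquad\sup|\gamma''|\le r/2.
\]
Then $|\gamma'|\ge r/2$ everywhere. A curve is regular on a subinterval if its restriction is regular after affine reparametrization by $[0,1]$. The construction proceeds in rounds. Each round starts from a regular curve, and the first starts from $\gamma_0$.

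\emph{Step 1: the layers of a round.}
Let $\gamma$ be regular of size $r$, and number the layers from the start of the round. Take $U$ from Lemma~\ref{lem:wait} with $\Omega=B(\gamma(0),r)$ and $\epsilon=1$. The round lasts $U+1$ layers. Put $\hat\gamma=f_U\circ\gamma$ and $\tilde\gamma=g_{U+1}\circ\hat\gamma$.

For fixed $t$, apply the lemma at the point $\gamma(t)$ in the direction of $\gamma'(t)$. Since $1\le\rho_U\le e^V$ and $re^{S_U}\le\rho_U$, we find
\[
|\hat\gamma'(t)|\ge\frac1{2\Theta_0e^V},\qquad\sup|\hat\gamma'|\le e^V,\qquad\sup|\hat\gamma''|\le2\Theta_0e^{4V}.
\]
Let $K=1+\sup|\tilde\gamma'|+\sup|\tilde\gamma''|$. With (G1) and (G3), these bounds give
\begin{equation}\label{eq:round}
E\log K+E\log^+\frac1{|\tilde\gamma'(t)|}\le C,
\end{equation}
uniformly in $\gamma$ and $t$.

\emph{Step 2: uneven stretching.}
By Markov's inequality, there is a $C_1\ge1$ such that, with probability at least $1/2$, we have $|\hat\gamma'(0)|\ge1/C_1$ and both $\sup|\hat\gamma'|$ and $\sup|\hat\gamma''|$ are at most $C_1$. Put $t_0=1/(2C_1^2)$. On this event, $|\hat\gamma'(0)|$, $|\hat\gamma'(t_0)|$ and $|\hat\gamma(t_0)-\hat\gamma(0)|$ lie in a fixed compact subset of $(0,\infty)$.

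By (G4) and compactness, the conditional probability that $|\tilde\gamma'(0)|\le1$ and $|\tilde\gamma'(t_0)|\ge8$ is then at least a constant $4p>0$. By (G1), there is an integer $j_0$ such that $\sup|\tilde\gamma''|>2^{j_0}$ has conditional probability at most $2p$. Hence, with probability at least $p$, there are dyadic intervals $J_-$ and $J_+$ of length $2^{-j_0}$ with
\[
|\tilde\gamma'|\le2\ \text{ on }J_-\qquad\text{and}\qquad|\tilde\gamma'|\ge7\ \text{ on }J_+.
\]
In that case we call the round \emph{successful}.

\emph{Step 3: selection.}
Let $\delta=\min(q,1)/4$. Define a probability density on $[0,1]$ by $\pi=1+\delta\one_{J_+}-\delta\one_{J_-}$ in a successful round, and by $\pi=1$ otherwise. The \emph{gain} of the round is
\[
q\int(\pi-1)\log|\tilde\gamma'|-\int\pi\log\pi.
\]
It is zero in an unsuccessful round. In a successful round it is at least $2^{-j_0}(q\delta-2\delta^2)>0$, because $\int\pi\log\pi\le\int(\pi-1)^2$.

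If $\tilde\gamma'(t)\ne0$, then $\tilde\gamma$ is regular on every interval that contains $t$ and has length at most $\min(|\tilde\gamma'(t)|,1)/(2K)$. Consider the dyadic intervals of length at most $2^{-j_0}$ on which $\tilde\gamma$ is regular. The maximal ones therefore partition $[0,1]$ up to a null set, and $\pi$ is constant on each. Using randomness independent of all layers, choose one of them with probability equal to its $\pi$-mass. The restriction of $\tilde\gamma$ to it starts the next round.

The piece containing $t$ has size at least $2^{-j_0-2}\min(|\tilde\gamma'(t)|,1)^2/K$. Since $\pi\le2$, \eqref{eq:round} shows that the size $r'$ of the chosen piece satisfies
\begin{equation}\label{eq:size}
E\log(1/r')\le C,
\end{equation}
whatever the curve at the start of the round.

\emph{Step 4: the number of rounds.}
Write $h=\log(1/r)$. If $\lambda>0$, then $S_n\le h+V$ for $n\le U$, so Wald's identity gives $EU\le(h+C)/\lambda$. If $\lambda=0$, we use the classical estimate $\Pr(M_n<h)\le C(1+h)n^{-1/2}$ for a centered walk with finite variance \cite[Sec.~5.1]{LL10}. It gives $E\min(U,\ell)\le C(1+h)\sqrt\ell$.

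In both cases, \eqref{eq:size} shows that the duration $d$ of any round satisfies $E\min(d,\ell)\le C_2\ell/a_\ell$ for large $\ell$. By Markov's inequality, the first $n=\lfloor a_\ell/(2C_2)\rfloor$ rounds end by time $\ell$ with probability at least $1/2$. The number of successes among them dominates a binomial variable with parameters $n$ and $p$. So, for large $\ell$, the expected total gain of the rounds that end by time $\ell$ is at least $ca_\ell$.

\emph{Step 5: summing the gains.}
Let $I_n$ be the subinterval of the original parameter interval that is being followed after $n$ layers and any selection made at that time. Put
\[
\Phi(I)=\log\frac1{|I|}\int_I|\gamma_\ell'|^q,\qquad\Psi_n=\frac1{|I_n|}\int_{I_n}\log|\gamma_n'|.
\]
Given all layers, a uniform point of $I_n$ has density at most $2^n$. All expectations below are therefore finite.

Condition on all layers and on the earlier selections. By Jensen's inequality, a selection increases $\Phi$ in mean by at most $\int\pi\log\pi$. Also $\Phi(I_\ell)\ge q\Psi_\ell$. Hence
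\[
E\Phi([0,1])\ge qE\Psi_\ell-E\sum\int\pi\log\pi,
\]
where the sum runs over the rounds that end by time $\ell$.

Now condition only on the past. Each layer changes $\Psi$ by $\lambda$ in mean, and each selection changes it by $\int(\pi-1)\log|\tilde\gamma'|$ in mean. Thus $E\Phi([0,1])$ is at least $q\Psi_0+q\lambda\ell$ plus the expected total gain. Step 4 completes the proof.
\end{proof}

\section{Further Results on the Sample Paths}\label{app:further}

\subsection{The Number of Oscillations}\label{app:osc}

\begin{lemma}\label{lem:osc}
Let $\sigma>0$ and $Z_\ell=\sum_{n=0}^{\ell-1}\|Df_n\|_1$. Then, for all $\ell\ge1$ and $z>0$,
\[
m+N_\ell\ge c\,\|Df_\ell\|_1/R_\ell\qquad\text{and}\qquad E\bigl(N_\ell\one\{Z_\ell\le z\}\bigr)\le Cz.
\]
\end{lemma}

\begin{proof}
Between consecutive critical points on a chord, a coordinate of $f_\ell$ varies by at most $2R_\ell$. Averaging over chords gives the first bound.

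For the second bound we construct variables $Y_1,\ldots,Y_\ell\ge0$ such that
\[
E(N_\ell\mid\cF_{\ell-1})\le C\sum_{n\le\ell}E(Y_n\mid\cF_{\ell-1})\quad\text{and}\quad E(Y_n\mid\cF_{n-1})\le C\|Df_{n-1}\|_1.
\]
This suffices, because $\{Z_\ell\le z\}\subset\{Z_n\le z\}\in\cF_{n-1}$ and $\sum_n\|Df_{n-1}\|_1\one\{Z_n\le z\}\le z$.

Let $m=1$, and let $Y_n$ be the number of $x\in B$ with $g_n'(f_{n-1}(x))=0$. The chain rule gives $N_\ell\le\sum Y_n$. By Rice's formula, the zeros of $g_n'$ form a stationary point process of finite intensity. Hence
\[
E(Y_n\mid\cF_{n-1})=C\int\#\{x\in B:f_{n-1}(x)=y\}\,dy=C\int_B|f_{n-1}'|.
\]

Let $m\ge2$, and let $\gamma_n$ be the image of a fixed chord under $f_n$. A $C^1$ process from an interval to $\R^m$ with uniformly bounded marginal densities almost surely avoids $0$ \cite[Prop.~6.11]{AW09}. By induction, $\gamma_n'$ almost surely has no zeros. The law of $g_\ell$ is invariant under rotations of its output. So, by Crofton's formula on the sphere, the conditional mean of the number of critical points on the chord is $m/\pi$ times that of the total curvature
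\[
\int\frac{|\gamma_\ell'\wedge\gamma_\ell''|}{|\gamma_\ell'|^2}\,dt.
\]
With $J_{\ell,n}$ as in Lemma~\ref{lem:wait}, we have $\gamma_\ell''=\sum_nJ_{\ell,n}w_n$, where $w_n=D^2g_n(\gamma_{n-1}',\gamma_{n-1}')$. Let $Y_n$ be the average over chords of
\[
\int\frac{|J_{\ell,n}\gamma_n'\wedge J_{\ell,n}w_n|}{|J_{\ell,n}\gamma_n'|^2}\,dt.
\]
By \eqref{eq:bartlett}, each layer after the $n$th multiplies the integrand by an independent factor of mean one. Given $\cF_n$, the mean of the integrand is thus at most $|w_n|/|\gamma_n'|$. By (G3) and $E\chi_m^{-1}<\infty$, its mean given $\cF_{n-1}$ is at most $C|\gamma_{n-1}'|$.
\end{proof}

If $\lambda<0$, then $\sup_\ell Z_\ell<\infty$ almost surely by Section~\ref{sec:sub}. The lemma then shows that $N_\ell$ is tight.

If $\lambda\ge0$, then \eqref{eq:upper} gives $0\le\log Z_\ell\le(1+\theta_1+o(1))M_\ell+\log\ell$ almost surely. Apply the lemma and Markov's inequality with $z=e^j$ for $0\le j\le\ell^2$. By the Borel--Cantelli lemma, almost surely $N_\ell\le3\ell^4Z_\ell$ for all large $\ell$. This gives the upper bound in \eqref{eq:N}. The lower bound follows from the first part of the lemma, \eqref{eq:norm} and \eqref{eq:Rup}. For $\lambda>0$, the same bounds give $\ell^{-1}\log N_\ell\to h_1$ almost surely, once this is known for $\|Df_\ell\|_1$.

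\subsection{Almost Sure Convergence above the Threshold}\label{app:as}

Let $\lambda>0$ and $q<\infty$. By \eqref{eq:upper} and Lemma~\ref{lem:collapse}, every compactly supported $\mu$ satisfies
\begin{equation}\label{eq:asup}
\limsup_{\ell\to\infty}\ell^{-1}\log\|Df_\ell\|_{q,\mu}\le h_q\qquad\text{almost surely.}
\end{equation}
It remains to prove the lower bound for the uniform measure.

The measures $\mu_n$ of Section~\ref{sec:norms} form a Markov chain. Its transition kernel is weakly continuous on each of the compact sets $\cP_R$. The function $u(\mu)=E\log\|Dg\|_{q,\mu}$ is continuous on these sets too, and it takes values in $[\lambda,\Lambda(q)/q]$. Start the chain from the uniform measure. By Lemma~\ref{lem:collapse}, $\Pr(\mu_n\notin\cP_R)\le C/\log(2+R)$ for all $n$. The Ces\`aro averages of the laws of $\mu_n$ therefore have a limit point $\Pi$. It is stationary, it is carried by $\bigcup_R\cP_R$, and
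\[
\int u\,d\Pi=\lim_{\ell\to\infty}b_\ell/\ell=h_q.
\]

Draw $\mu$ from $\Pi$, independently of the layers. By \eqref{eq:cocycle} and Birkhoff's theorem, $\ell^{-1}\log\|Df_\ell\|_{q,\mu}$ converges almost surely to a variable with mean $h_q$. By \eqref{eq:asup}, this variable equals $h_q$.

Stationarity and (G2) give $\Pi(\cP_{1/2})>0$. So there is a deterministic $\mu\in\cP_{1/2}$ whose growth rate is almost surely $h_q$. The same is true of each translate $\mu^z$. By Fubini's theorem, almost surely it is true for almost every $z\in B(0,1/2)$. Fatou's lemma and \eqref{eq:translate} now show that $e^{-(h_q-\epsilon)\ell}\|Df_\ell\|_q\to\infty$ almost surely for every $\epsilon>0$. This completes the proof of Theorem~\ref{thm}.

\begin{thebibliography}{99}

\bibitem{DL13} A.~Damianou and N.~D. Lawrence. Deep Gaussian processes. In \emph{AISTATS}, 2013.

\bibitem{FS23} G.~Finocchio and J.~Schmidt-Hieber. Posterior contraction for deep Gaussian process priors. \emph{Journal of Machine Learning Research}, 24(66), 2023.

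\bibitem{CR24} I.~Castillo and T.~Randrianarisoa. Deep horseshoe Gaussian processes. arXiv:2403.01737, 2024.

\bibitem{GRS22} M.~Giordano, K.~Ray, and J.~Schmidt-Hieber. On the inability of Gaussian process regression to optimally learn compositional functions. In \emph{NeurIPS}, 2022.

\bibitem{DUV14} D.~Duvenaud, O.~Rippel, R.~Adams, and Z.~Ghahramani. Avoiding pathologies in very deep networks. In \emph{AISTATS}, 2014.

\bibitem{DUN18} M.~M. Dunlop, M.~A. Girolami, A.~M. Stuart, and A.~L. Teckentrup. How deep are deep Gaussian processes? \emph{Journal of Machine Learning Research}, 19, 2018.

\bibitem{KM26} M.~Kozdoba and S.~Mannor. How deep are deep GPs, really? A sharp threshold and a non-Gaussian limit for compositional GPs. arXiv:2606.08218, 2026.

\bibitem{CG25} D.~Chernobrovkina and S.~Gr\"unew\"alder. Support collapse of deep Gaussian processes with polynomial kernels for a wide regime of hyperparameters. arXiv:2503.12266, 2025.

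\bibitem{HN20} B.~Hanin and M.~Nica. Products of many large random matrices and gradients in deep neural networks. \emph{Communications in Mathematical Physics}, 376, 2020.

\bibitem{POO16} B.~Poole, S.~Lahiri, M.~Raghu, J.~Sohl-Dickstein, and S.~Ganguli. Exponential expressivity in deep neural networks through transient chaos. In \emph{NeurIPS}, 2016.

\bibitem{RAG17} M.~Raghu, B.~Poole, J.~Kleinberg, S.~Ganguli, and J.~Sohl-Dickstein. On the expressive power of deep neural networks. In \emph{ICML}, 2017.

\bibitem{HJR22} B.~Hanin, R.~Jeong, and D.~Rolnick. Deep ReLU networks preserve expected length. In \emph{ICLR}, 2022.

\bibitem{NEW86} C.~M. Newman. The distribution of Lyapunov exponents: exact results for random matrices. \emph{Communications in Mathematical Physics}, 103, 1986.

\bibitem{YOC90} L.~Yu, E.~Ott, and Q.~Chen. Transition to chaos for random dynamical systems. \emph{Physical Review Letters}, 65, 1990.

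\bibitem{BH86} P.~Baxendale and T.~E. Harris. Isotropic stochastic flows. \emph{Annals of Probability}, 14, 1986.

\bibitem{DIM06} G.~Dimitroff. \emph{Some Properties of Isotropic Brownian and Ornstein--Uhlenbeck Flows}. PhD thesis, TU Berlin, 2006.

\bibitem{COM17} F.~Comets. \emph{Directed Polymers in Random Environments}. Springer, 2017.

\bibitem{FK83} H.~Furstenberg and Y.~Kifer. Random matrix products and measures on projective spaces. \emph{Israel Journal of Mathematics}, 46, 1983.

\bibitem{AW09} J.-M. Aza\"is and M.~Wschebor. \emph{Level Sets and Extrema of Random Processes and Fields}. Wiley, 2009.

\bibitem{BOG98} V.~I. Bogachev. \emph{Gaussian Measures}. American Mathematical Society, 1998.

\bibitem{LL10} G.~F. Lawler and V.~Limic. \emph{Random Walk: A Modern Introduction}. Cambridge University Press, 2010.

\end{thebibliography}

\end{document}
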